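# A short proof of the learning rate for modal additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal additive models (MAM) estimate a conditional mode together with the grouping of the predictors. Their known error analysis rests on a stepping stone function, covering numbers and a uniform Bernstein-type inequality. This paper gives a short, self-contained proof of the learning rate that uses none of these tools. The ridge penalty is kept inside the sample error, and the resulting supremum is bounded by one explicit integral. The bound holds for all tuning parameters, in expectation and with high confidence. It implies every polynomial rate obtainable from the estimates of Gong, Xu and Chen, and it improves their rate $n^{-1/4}\log n$ to $n^{-2/5}\sqrt{\log n}$ for networks of fixed width. It also yields a needed correction to the stated tuning parameters and, under explicit additional conditions, selection consistency.

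*2020 Mathematics Subject Classification.* Primary: 68T05; Secondary: 62J02.

*Key words and phrases.* Modal regression, additive model, learning rate, exponential moment, structure identification.

## 1. Introduction

Additive models make multivariate regression tractable by splitting the predictors into groups that do not interact. Pan and Zhu [6] studied how to learn the groups in mean regression. Under skewed or heavy-tailed noise the conditional mode is often a better target than the mean, and Feng, Fan and Suykens [2] developed a learning theory for it. Gong, Xu and Chen [4] combined these ideas in the modal additive model. Their main result, [4, Theorem 4.1], is a polynomial rate for the excess modal risk.

The proof in [4] introduces a regularized population maximizer and splits the sample error in two. One part is handled by Bernstein's inequality. The other needs an a priori radius for the estimator, a covering number estimate and a uniform ratio inequality. A comparison theorem from [2] and an integration of the tail finish the argument. Related analyses of modal regression [2, 3, 9] also use covering numbers and uniform concentration.

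We use one observation instead: a Lipschitz function cannot be large at a point unless the integral of its exponential is large. The expectation of this integral involves only one predictor at a time, and the ridge penalty makes it finite. The contributions are as follows.

- The learning rate is proved from Taylor's formula, the inequality $e^v\le 1+v+v^2$ for $|v|\le1$, Tonelli's theorem, and the inequalities of Jensen and Markov. No discretization, truncation, symmetrization, contraction principle or concentration theorem is needed.
- The bound has explicit constants and is sharper than that of [4]. A single estimate covers prescribed and selected group structures, in expectation and with high confidence.

Integrating a pointwise exponential moment over the parameter is the basic device of PAC-Bayesian analysis; see McAllester [5], Catoni [1] and Zhang [10]. The closest result we know to our Lemma A.1 is due to Spokoiny [8, Theorem 2.1]. He bounds the exponential moment of a penalized supremum under moment conditions on the gradient, in terms of an integral of the penalty and a local entropy. Lemma A.1 is an elementary counterpart for Lipschitz fields. The smoothing estimate (4) comes from [2] and is reproved here. Our contribution is to reduce the analysis of MAM to these elementary steps.

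Section 2 fixes the notation and Section 3 recalls the estimator. Section 4 states the results and compares them with [4]. Section 5 concludes. The complete proof of the main theorem consists of Proposition 1 and Appendices A and B.

## 2. Preliminaries

### 2.1. Modal regression

Let $z_i=(x_i,y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^d$ and $X$ has law $\rho_X$. The conditional density $p(\cdot\,|x)$ of $Y$ is assumed to have a unique maximizer $f^*(x)$. Thus $f^*$ maximizes the modal risk
$$\mathcal R(f)=\mathbb E\,p(f(X)\,|X).$$
For an even function $\phi\ge0$ and a bandwidth $\sigma>0$, put
$$k_f(x,y)=\frac1\sigma\,\phi\Big(\frac{y-f(x)}\sigma\Big),\qquad \mathcal R^\sigma_{\mathbf z}(f)=\frac1n\sum_{i=1}^nk_f(z_i),\qquad \mathcal R^\sigma(f)=\mathbb E\,k_f(X,Y).$$

### 2.2. Group additive structures

Let $\mathcal G$ be the set of partitions of $\{1,\dots,d\}$, so that $|\mathcal G|\le d^d$. Following [4, 6], call $G\in\mathcal G$ *amiable* if $f^*(x)=\sum_{u\in G}f_u(x_u)$ almost surely, with square integrable components. Here $x_u=(x_j)_{j\in u}$. The *intrinsic* structure $G^*$ is the amiable partition that refines every amiable partition. As in [4], its existence is assumed whenever it is mentioned.

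## 3. Modal additive model for structural identification

For $G\in\mathcal G$ and a width $h\ge1$, let $\mathcal F_G$ consist of the networks
$$f_{G,a}(x)=\sum_{u\in G}\sum_{l=1}^h a_{ul}\,\psi(w_{ul}\cdot x_u+b_l),\qquad a\in\mathbb R^{|G|h}.$$
The inner weights and biases are fixed before the sample is drawn. If they are random, we condition on them. Let $\kappa<\infty$ bound the absolute values of all hidden units on $\mathcal X$. For $f\in\mathcal F_G$, put $\Omega_G(f)=\min\{|a|_2^2: f_{G,a}=f\}$.

Take a nonempty family $\mathcal G_0\subset\mathcal G$, a structure penalty $\mathcal C:\mathcal G\to[0,\infty)$, and parameters $\lambda>0$, $\mu\ge0$. The estimator is $\hat f=f_{\hat G,\hat a}$, where
$$(\hat G,\hat a)\in\operatorname*{arg\,max}_{G\in\mathcal G_0,\ a\in\mathbb R^{|G|h}}\big\{\mathcal R^\sigma_{\mathbf z}(f_{G,a})-\lambda|a|_2^2-\mu\,\mathcal C(G)\big\}.\tag{1}$$
Under Assumption 1 below, the objective is continuous and tends to $-\infty$ as $|a|_2\to\infty$. Hence maximizers exist, and any measurable choice may be used.

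The case $\mathcal G_0=\mathcal G$ is MAM. The case $\mathcal G_0=\{G\}$ is the estimator $f_G$ with prescribed structure. In [4], $\mathcal C(G)=\sum_{u\in G}\beta^{|u|}$.

## 4. Theoretical assessment for MAM

We work under the two assumptions of [4].

**Assumption 1.** The function $\phi$ is Lipschitz with constant $L_\phi$, and $\phi\le\phi(0)$, $\int\phi(v)\,dv=1$, $\int v^2\phi(v)\,dv<\infty$.

**Assumption 2.** Each $p(\cdot\,|x)$ is twice continuously differentiable, and $p$ and $p''$ are bounded uniformly in both variables.

Throughout, write
$$M=\|p\|_\infty,\qquad c_1=\|p''\|_\infty\int v^2\phi(v)\,dv,\qquad m=\frac{n\sigma}{\phi(0)},$$
$$H=d\log d+dh\Big[1+\log\Big(1+\frac{\kappa L_\phi}{\sigma^2}\sqrt{\frac m\lambda}\Big)\Big].$$

Fix $G\in\mathcal G_0$ and a nonrandom $f\in\mathcal F_G$. The error decomposition has a single random term $S$, defined by
$$D(g)=(\mathcal R^\sigma_{\mathbf z}-\mathcal R^\sigma)(g)-(\mathcal R^\sigma_{\mathbf z}-\mathcal R^\sigma)(f),\qquad S=\max_{G'\in\mathcal G_0}\sup_a\big\{D(f_{G',a})-\lambda|a|_2^2\big\}.\tag{2}$$

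**Proposition 1.** *Under Assumptions 1 and 2,*
$$\mathcal R(f)-\mathcal R(\hat f)+\mu\big(\mathcal C(\hat G)-\mathcal C(G)\big)\le S+c_1\sigma^2+\lambda\Omega_G(f).\tag{3}$$

*Proof.* For measurable $g$, a change of variables gives $\mathcal R^\sigma(g)=\mathbb E\int\phi(v)\,p(g(X)+\sigma v\,|X)\,dv$. Since $\int v\phi(v)\,dv=0$, this identity and Taylor's formula give
$$\mathcal R^\sigma(g)\le M,\qquad|\mathcal R^\sigma(g)-\mathcal R(g)|\le c_1\sigma^2/2.\tag{4}$$
By (1),
$$\mu\big(\mathcal C(\hat G)-\mathcal C(G)\big)\le\mathcal R^\sigma_{\mathbf z}(\hat f)-\mathcal R^\sigma_{\mathbf z}(f)-\lambda|\hat a|_2^2+\lambda\Omega_G(f).$$
Add $\mathcal R^\sigma(f)-\mathcal R^\sigma(\hat f)$ to both sides. The right side is then at most $S+\lambda\Omega_G(f)$. Now apply (4) to $f$ and $\hat f$. $\square$

The remaining proofs are in the appendix.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $f^*\in\mathcal F_G$ for some $G\in\mathcal G_0$. Put*
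$$B=c_1\sigma^2+\lambda\Omega_G(f^*)+\mu\Big(\mathcal C(G)-\min_{\mathcal G_0}\mathcal C\Big).$$
*For all $n,h\ge1$, $\sigma,\lambda>0$ and $\mu\ge0$,*
$$\mathbb E\big[\mathcal R(f^*)-\mathcal R(\hat f)\big]\le B+(2M+1)\sqrt{H/m}.\tag{5}$$
*For $0<\delta<1$, with confidence at least $1-\delta$,*
$$\mathcal R(f^*)-\mathcal R(\hat f)\le B+(2M+1)\sqrt{\big(H+\log(1/\delta)\big)/m}.\tag{6}$$

If $\sigma$ and $\lambda$ are negative powers of $n$ and $\kappa$ grows at most polynomially, then $H=O(h\log n)$. Substitution in (5) gives the following rates.

**Corollary 1.** *In the setting of Theorem 4.1, let $\sigma,\lambda$ be negative powers of $n$, let $\kappa$ grow at most polynomially, and let $\Omega_G(f^*)$ stay bounded. Suppose that*
$$\sigma^2+\lambda+\mu\,\mathcal C(G)=O(n^{-\gamma}),\qquad h=O(\sigma n^{1-2\gamma}),$$
*where the term $\mu\,\mathcal C(G)$ may be omitted if $\mathcal G_0=\{G\}$. Then*
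$$\mathbb E\big[\mathcal R(f^*)-\mathcal R(\hat f)\big]=O\big(n^{-\gamma}\sqrt{\log n}\big).$$
*For a fixed $\mathcal C$, every $0<\gamma\le2/5$ is attained by $\sigma=n^{-\gamma/2}$, $\lambda=\mu=n^{-\gamma}$ and $h=O(n^{1-5\gamma/2})$.*

**Remark 1 (comparison with [4]).** Theorem 4.1 of [4] is derived by substituting powers of $n$ into the bound given by its Propositions 3–5. Up to a constant and a factor $\log(2/\delta)$, that bound is
$$\sigma^2+\lambda\Omega(f^*)+\mu\,\mathcal C(G^*)+\frac1{\sigma\sqrt n}+\frac h{\lambda n\sigma^4}.\tag{7}$$
Our theorem implies (7) for every such substitution, because
$$\sqrt{\frac{h\log n}{n\sigma}}\le\sigma^2+\frac{h\log n}{n\sigma^3}=\sigma^2+o\Big(\frac h{\lambda n\sigma^4}\Big),\qquad\frac1{\sqrt{n\sigma}}\le\frac1{\sigma\sqrt n}.$$
The rate $n^{-1/4}\log n$ announced in [4, Remark 2] follows from the case $\gamma=1/4$, for any width $h\le n^{3/8}$.

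No hypothesis has been added to those used in [4]. There $\Omega(f^*)$ is absorbed into the constant. The covering bound [4, Lemma 7.3], used there in the uniform norm, forces $\kappa\le4$, as one sees by taking $R=1$ and covering radius $4$. Sobolev smoothness is not needed here.

**Remark 2 (the stated exponents).** The text of [4] available to us gives different parameters in the proof of its Theorem 4.1 and in the statement.

The proof takes $\sigma=\lambda=n^{-\theta}$, $h=\lfloor n^\theta\rfloor$ and $\mu=n^{-2\theta}$ for a certain $\theta<1/4$, and claims the rate $n^{-\theta+\varepsilon}$. This follows from Corollary 1 with $\gamma=\theta$.

The statement, with $q=2\tau+2\varepsilon$ and $\tau$ left undefined, reads
$$\sigma=n^{-(d+\varepsilon)/q},\quad h=\lfloor n^{1/q}\rfloor,\quad\lambda=n^{-1/q},\quad\mu=n^{-\varepsilon/q},\qquad\text{rate }\ n^{-d/q+\varepsilon}\log n.\tag{8}$$
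Taken literally, (8) is false, because $\lambda$ is too large; Appendix D gives a counterexample. To repair it, keep $\sigma$ and $h$ and take $\lambda=\mu=n^{-d/q}$. The value of $\mu$ is irrelevant for a prescribed structure. Corollary 1 then gives the better rate $n^{-d/q}\sqrt{\log n}$ whenever $2\tau\ge3d+1$. This includes every $\tau>0$ with $d/(2\tau)\le1/4$.

The same estimates apply to structure identification, under a further assumption.

**Assumption 3.** As $n$ grows, hidden units may be added but are never removed, and $f^*\in\mathcal F_{G^*}$ for large $n$. The parameters $\sigma,\lambda$ are negative powers of $n$, $\kappa$ grows at most polynomially, and
$$\eta_n:=\sigma^2+\lambda+\sqrt{h\log n/(n\sigma)}\to0.$$
Either $h$ stays bounded, or $\rho_X$ has the same null sets as a product probability measure.

**Theorem 4.2.** *Under Assumptions 1–3, for each non-amiable $G$ there is $\Gamma_G>0$ such that $\mathcal R(f^*)-\mathcal R(f_G)$ is always at least $\Gamma_G$ and converges to $\Gamma_G$ in probability.*

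**Theorem 4.3.** *Let Assumptions 1–3 hold and let $\mathcal G_0=\mathcal G$. Suppose that $\mathcal C$ is fixed, with $\mathcal C(G)>\mathcal C(G^*)$ for every amiable $G\ne G^*$. If $\mu\to0$ and $\eta_n/\mu\to0$, then $\mathbb P(\hat G=G^*)\ge1-1/n$ for all large $n$.*

**Remark 3.** The penalty of [4] satisfies this condition when $\beta>2$, since then $\beta^{i+j}>\beta^i+\beta^j$ for $i,j\ge1$. Theorems 4.2 and 4.3 use conditions that their counterparts in [4] do not state, and we do not claim them without these conditions. Theorem 4.1 uses none of them.

## 5. Conclusion

The learning rate of MAM follows from the defining inequality of the estimator, an exponential moment for one fixed predictor, and one integral. The argument is shorter than the covering number analysis and gives a sharper bound. As in [4], the results concern a global maximizer of (1).

## Appendix

### A. Basic lemma

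**Lemma A.1.** *Let $F$ be a random function on $\mathbb R^N$ and $\Lambda\ge0$ a constant such that $|F(a)-F(b)|\le\Lambda|a-b|_1$ and $\mathbb Ee^{F(a)}\le1$ for all $a,b$. Then, for every $c>0$,*
$$\mathbb E\exp\sup_a\big\{F(a)-c^2|a|_2^2\big\}\le e^N\Big(1+\frac\Lambda{2c}\Big)^N.$$

*Proof.* Put $W(a)=F(a)-2c|a|_1$. Since $c^2a_j^2\ge2c|a_j|-1$, the supremum in the statement is at most $N+\sup W$. For every $a$,
$$\int_{\mathbb R^N}e^{W(b)}\,db\ge e^{W(a)}\int_{\mathbb R^N}e^{-(\Lambda+2c)|b-a|_1}\,db=e^{W(a)}\Big(\frac2{\Lambda+2c}\Big)^N.$$
By Tonelli's theorem, the left side has expectation at most $\int e^{-2c|b|_1}\,db=c^{-N}$. Take the supremum over $a$, which is measurable by continuity, and then the expectation. $\square$

### B. Proof of Theorem 4.1

**Proposition 2.** *Under Assumptions 1 and 2, the variable $S$ in (2) satisfies*
$$\mathbb E\exp\{mr(S-2Mr)\}\le e^H\qquad\text{for every }0<r\le1.$$

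*Proof.* Fix $g$ and let $\xi=r\sigma(k_g-k_f)/\phi(0)$. Both $k_g$ and $k_f$ take values in $[0,\phi(0)/\sigma]$, so $|\xi|\le r\le1$. By (4),
$$n\,\mathbb E\xi^2\le nr\,\mathbb E|\xi|\le mr^2\big(\mathcal R^\sigma(g)+\mathcal R^\sigma(f)\big)\le2Mmr^2.$$
Also $\mathbb Ee^\xi\le1+\mathbb E\xi+\mathbb E\xi^2\le\exp(\mathbb E\xi+\mathbb E\xi^2)$. Since $mrD(g)=\sum_i(\xi(z_i)-\mathbb E\xi)$, independence gives
$$\mathbb E\exp\{mr(D(g)-2Mr)\}\le1.$$

For each $G'\in\mathcal G_0$, the function $F(a)=mr(D(f_{G',a})-2Mr)$ therefore satisfies the moment condition of Lemma A.1. It satisfies the Lipschitz condition with $\Lambda=2mr\kappa L_\phi/\sigma^2$, because
$$|k_{f_{G',a}}-k_{f_{G',b}}|\le\kappa L_\phi\sigma^{-2}|a-b|_1.$$
Apply the lemma with $c^2=mr\lambda$ and $N=|G'|h\le dh$, and sum over $G'$. This gives
$$\mathbb E\exp\{mr(S-2Mr)\}\le d^d\,e^{dh}\Big(1+\frac{\kappa L_\phi}{\sigma^2}\sqrt{\frac{mr}\lambda}\Big)^{dh}\le e^H.\qquad\square$$

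*Proof of Theorem 4.1.* Let $r=\sqrt{H/m}$ for (5), and $r=\sqrt{(H+\log(1/\delta))/m}$ for (6). If $r>1$ there is nothing to prove, since $0\le\mathcal R\le M$ and $B\ge0$. If $r\le1$, Proposition 2 and the inequalities of Jensen and Markov give, respectively,
$$\mathbb ES\le(2M+1)r,\qquad\mathbb P\{S>(2M+1)r\}\le\delta.\tag{9}$$
Finally, (3) with $f=f^*$ gives $\mathcal R(f^*)-\mathcal R(\hat f)\le B+S$. $\square$

### C. Proofs of Theorems 4.2 and 4.3

The derivation of (9) is valid for every fixed $f\in\mathcal F_G$. Under Assumption 3, both values of $r$, the second with $\delta=1/n$, are $O(\eta_n)$. In particular they are at most $1$ for large $n$.

*Proof of Theorem 4.2.* Let $\mathcal F_G^\infty$ be the union of the spaces $\mathcal F_G$ over all $n$, and put
$$\Gamma_G=\mathcal R(f^*)-\sup_{f\in\mathcal F_G^\infty}\mathcal R(f).$$
Then $\mathcal R(f^*)-\mathcal R(f_G)\ge\Gamma_G$. For each $f\in\mathcal F_G^\infty$, (3) and (9) with $\mathcal G_0=\{G\}$ give $\liminf_n\mathbb E\mathcal R(f_G)\ge\mathcal R(f)$. Hence $\mathcal R(f^*)-\mathcal R(f_G)\to\Gamma_G$ in mean, and so in probability.

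Suppose that $\Gamma_G=0$. We show that $G$ is amiable. There are $f_k\in\mathcal F_G^\infty$ for which the nonnegative functions $p(f^*(x)|x)-p(f_k(x)|x)$ tend to zero in $L^1(\rho_X)$. After passing to a subsequence, they tend to zero almost everywhere. Each density $p(\cdot\,|x)$ is Lipschitz by Assumption 2, so it vanishes at infinity. Its maximizer is unique, and therefore $f_k\to f^*$ almost everywhere.

If $h$ is bounded, then $\mathcal F_G^\infty$ is finite dimensional. Modulo null functions it is thus closed under convergence in probability, and $G$ is amiable.

Otherwise, let $\pi$ be the product measure in Assumption 3. Each $f_k$ satisfies
$$f_k(x)=\sum_{u\in G}f_k(x_u,x'_{u^c})-(|G|-1)f_k(x').$$
When $(x,x')$ has law $\pi\otimes\pi$, every argument in this identity has law $\pi$. The identity therefore holds almost everywhere for $f^*$, extended by zero outside $\mathcal X$. By Fubini's theorem we can fix $x'$ so that it holds for almost every $x$. Since $f^*$ is bounded, so are the resulting components, and $G$ is again amiable. $\square$

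*Proof of Theorem 4.3.* Use (3) and (9) with $G=G^*$, $f=f^*$ and $\delta=1/n$. There is a constant $K$ such that, for large $n$ and with probability at least $1-1/n$,
$$\mathcal R(f^*)-\mathcal R(\hat f)+\mu\big(\mathcal C(\hat G)-\mathcal C(G^*)\big)\le K\eta_n.$$
If $\hat G$ is non-amiable, the left side is at least $\Gamma_{\hat G}-\mu\,\mathcal C(G^*)$. If $\hat G$ is amiable and differs from $G^*$, the left side is at least a fixed positive multiple of $\mu$. Since $\mathcal G$ is finite, $\mu\to0$ and $\eta_n=o(\mu)$, both cases are impossible for large $n$. $\square$

### D. A counterexample to the literal reading of (8)

Take $d=5$, $\tau=10$ and $\varepsilon=1/100$, so that $q=20.02$. Let $\phi$ be the standard normal density, and let $Y\sim N(1,1)$ be independent of $X$, with density $p(t)=\phi(t-1)$. Take $w_{ul}=0$ and $\psi(b_l)=1$. Then $f^*\equiv1$ belongs to every $\mathcal F_G$, and Assumptions 1 and 2 hold.

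The estimator is a constant $\hat t$ maximizing $\hat p(t)-\nu t^2$. Here $\hat p$ is the kernel density estimate formed from the $y_i$, and $\nu=\lambda/(|\hat G|h)\asymp n^{-2/q}$.

At each frequency, the empirical characteristic function has mean absolute error at most $n^{-1/2}$. Fourier inversion, as in Parzen [7], and (4) therefore give
$$\mathbb E\|\hat p-p\|_\infty\le\frac{c_1\sigma^2}2+\frac1{2\pi\sqrt n}\int e^{-\sigma^2\omega^2/2}\,d\omega=o(n^{-4/q}).$$
Compare $\hat t$ with $1-\nu$, using $p(\hat t)-p(1-\nu)\le\phi(0)-\phi(\nu)\le\nu^2/4$. This yields
$$\nu\hat t^{\,2}\le\nu(1-\nu)^2+\nu^2/4+2\|\hat p-p\|_\infty.$$
With probability tending to one, it follows that $\hat t^{\,2}\le1-\nu$, and hence $\hat t\le1-\nu/2$. On this event,
$$\mathcal R(f^*)-\mathcal R(\hat f)\ge\phi(0)-\phi(\nu/2)\asymp n^{-4/q}.$$
Since $\varepsilon<1/q$, this is of larger order than $n^{-5/q+\varepsilon}\log n$. Thus (8) fails both in expectation and with high confidence.

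## References

[1] O. Catoni, *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*, IMS Lecture Notes–Monograph Series, 56, 2007.

[2] Y. Feng, J. Fan and J. A. K. Suykens, A statistical learning approach to modal regression, *Journal of Machine Learning Research*, **21** (2020), 1–35.

[3] T. Gong, Y. Dong, H. Chen, B. Dong, W. Feng and C. Li, Regularized modal regression on Markov-dependent observations: A theoretical assessment, arXiv:2112.04779.

[4] T. Gong, C. Xu and H. Chen, Modal additive models with data-driven structure identification, *Mathematical Foundations of Computing*, **3** (2020), 165–183.

[5] D. McAllester, Some PAC-Bayesian theorems, *Machine Learning*, **37** (1999), 355–363.

[6] C. Pan and M. Zhu, Group additive structure identification for kernel nonparametric regression, *Advances in Neural Information Processing Systems*, (2017).

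[7] E. Parzen, On estimation of a probability density function and mode, *Annals of Mathematical Statistics*, **33** (1962), 1065–1076.

[8] V. Spokoiny, A penalized exponential risk bound in parametric estimation, arXiv:0903.1721.

[9] X. Wang, H. Chen, W. Cai, D. Shen and H. Huang, Regularized modal regression with applications in cognitive impairment prediction, *Advances in Neural Information Processing Systems*, (2017).

[10] T. Zhang, Information-theoretic upper and lower bounds for statistical estimation, *IEEE Transactions on Information Theory*, **52** (2006), 1307–1321.
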